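# Private degrees are not sufficient: privacy–utility trade-offs in higher-order networks with unrestricted degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree sequence is sufficient for the $\beta$-model, and a single link changes it very little. This makes it the natural summary to release under edge differential privacy. Existing guarantees for such releases restrict the size of the parameters or assume that a bounded maximum likelihood estimator exists. We remove both assumptions and find that graphs and hypergraphs behave differently. For graphs, private degrees estimate the link probabilities consistently over the whole model. For $r$-uniform hypergraphs with $r\ge3$, no private function of the degrees does so at any fixed privacy level, although the exact degrees do, and so do private functions of the network. The cause is a pair of threshold hypergraphs that differ in a constant fraction of all possible hyperedges, yet whose degrees differ only at four nodes, and there by one. On $n$ nodes with parameters bounded by $M\gtrsim\log n$, we show that the minimax risk is, up to logarithmic factors, $\min\{1,(n+M)/(\varepsilon n^r)\}$ under central privacy and $\min\{1,(n+M\sqrt n)/(\varepsilon n^r)\}$ under local privacy. Both rates are attained in polynomial time.

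## 1. Introduction

Records of who met, traded or corresponded with whom are sensitive, and the interactions they describe often involve more than two people. A data holder may therefore keep only the number of interactions of each individual, and publish these counts under differential privacy. Two facts support this practice. In the standard model of degree heterogeneity the counts are sufficient, so discarding the network loses nothing. The counts also have low sensitivity, so they can be protected with very little noise.

Mandal and Nandy (2026) began the minimax study of this practice for higher-order networks. They work with bounded parameters, and their upper bounds assume a bounded solution of the likelihood equations. They conjecture that when no such solution exists, a gap opens between the information-theoretic limit and what efficient algorithms achieve.

We show that there is a gap, that it is specific to higher-order networks, and that it is as large as possible. It is, however, information-theoretic. Reducing to degrees and imposing privacy are each nearly harmless, but together they can make consistent estimation impossible.

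### 1.1 Statistical model and problem formulation

Fix $r\ge2$ and put $N=\binom nr$. For $\beta\in\mathbb R^n$ and $e\subseteq[n]$, write $\beta(e)=\sum_{i\in e}\beta_i$. In the $r$-uniform $\beta$-model $P_\beta$ (Stasi et al., 2014), each $r$-set $e$ belongs to the hypergraph $G$ independently with probability
$$p_e(\beta)=\sigma(\beta(e)),\qquad \sigma(x)=\frac{1}{1+\exp(-x)}.$$
The degree $d_i(G)$ counts the hyperedges containing $i$, and is at most $D=\binom{n-1}{r-1}$. The log-likelihood is $\langle d(G),\beta\rangle-\psi(\beta)$, where $\psi(\beta)=\sum_e\log(1+\exp\beta(e))$.

Let $\Theta_M=\{\beta\in\mathbb R^n:\|\beta\|_\infty\le M\}$, where $M$ may grow with $n$ or be infinite. Very large parameters cannot be estimated even without privacy. We therefore measure the error in the link probabilities,
$$\frac1N\|\widehat p-p(\beta)\|_2^2,\qquad \widehat p\in[0,1]^N.$$
This is the natural loss for link prediction. For fixed $M$ and $\beta,\widehat\beta\in\Theta_M$, the loss of $p(\widehat\beta)$ is within constant factors of $\|\widehat\beta-\beta\|_2^2/n$.

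We ask two questions.

1. Can the model be learned from privatized degrees when nothing is assumed about $\beta$ or the maximum likelihood estimator (MLE)?
2. How does the best accuracy depend on $M$, on the presence of a trusted curator, and on computational power?

### 1.2 Privacy framework

**Definition 1.1** (Edge differential privacy; Dwork et al., 2006; Nissim et al., 2007). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal M(G)\in\mathcal B]\le e^\varepsilon\,\mathbb P[\mathcal M(G')\in\mathcal B]+\delta$$
for every measurable $\mathcal B$ and all $G,G'$ that differ in one hyperedge.

We compare three classes of procedures, each contained in the next.

1. **Local privacy with degree data (loc).** Node $i$ knows only $d_i$. The nodes send public messages over any number of rounds, and the estimator is computed from the transcript. For each $d\in\{0,\dots,D\}^n$, the transcript has a density of the form $\prod_i q_i(\cdot\mid d_i)$. We require that changing $d_i$ by one changes $q_i$ by a factor of at most $e^{\varepsilon/r}$.
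2. **Central privacy with degree data (cen).** The estimator is $(\varepsilon,\delta)$-private, and its law depends on $G$ only through $d(G)$.
3. **Central privacy with network data (net).** The estimator is any $(\varepsilon,\delta)$-private mechanism.

The second class is the central model of Mandal and Nandy (2026). Our local lower bound is proved with $e^\varepsilon$ in place of $e^{\varepsilon/r}$, so it also covers their local model.

### 1.3 Major contributions

1. **An impossibility theorem.** For $r\ge3$, fixed $\varepsilon$ and fixed $\delta<1/2$, every private estimator based on degrees has worst-case risk bounded away from zero. For $\delta\le1/4$, uniform consistency in the central model is possible if and only if $\varepsilon\to\infty$.
2. **Minimax rates as a function of $M$.** For $r\ge3$ we determine the local and central risks up to logarithmic factors. A trusted curator reduces the term involving $M$ by a factor of $\sqrt n$, even against fully interactive local protocols.
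3. **No computational gap for degree data.** One convex program attains both rates, with no existence assumption. For our loss, the conjectured gap between efficient and unrestricted estimators is thus at most logarithmic.
4. **Consistency for graphs and for network data.** The obstruction disappears when $r=2$, or when the curator keeps the hypergraph.

The table gives the worst-case risk over all of $\mathbb R^n$, for fixed $\varepsilon\le 1$ and $\delta=0$. Logarithmic factors are omitted, except that the constant entries involve none.

| Available information | $r=2$ | $r\ge3$ |
|---|---|---|
| Exact degrees | at most $n^{-1}$ | at most $n^{1-r}$ |
| Network, central privacy | $n^{-1}$ | $n^{1-r}$ |
| Degrees, central privacy | $n^{-1}$ | **constant** |
| Degrees, local privacy | at most $n^{-3/4}$ | **constant** |

### 1.4 Related work

Existence and accuracy of the MLE were studied for graphs by Chatterjee et al. (2011) and Rinaldo et al. (2013), and for hypergraphs by Nandy and Bhattacharya (2024) and Vojnović and Wang (2026). Karwa and Slavković (2016) developed estimation from noisy degrees with bounded parameters, and Fan et al. (2020) allowed the parameters to grow slowly. Chang et al. (2024) perturbed the links themselves. To our knowledge, no earlier result on private $\beta$-models is uniform over $\mathbb R^n$.

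It is well known that privacy need not respect sufficiency when the statistic has unbounded sensitivity, as a Gaussian sample mean does. Here the sensitivity is $r$, and each degree can be released with expected error $O(1/\varepsilon)$.

A threshold hypergraph is determined by its exact degrees, by the argument of Chow (1961). For halfspaces on the uniform Boolean cube, this determination is robust uniformly in the dimension (O'Donnell and Servedio, 2011; De et al., 2014). Theorem 2.1 shows that robustness fails for hypergraphs.

The closest precedent we know is the instability theorem of Alpers et al. (2001) in discrete tomography. It gives large disjoint lattice sets, each determined by its line sums in three or more directions, with nearly equal line sums. Our application needs two objects that lie in the closure of the $\beta$-model and differ on a constant fraction of all coordinates. The construction also draws on exponentially growing weights for threshold functions (see Håstad, 1994), and on the contrast between sums of two and three nonintegrable variables found by Simons (1977).

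The upper bounds use several known tools: sorted degrees (Hay et al., 2009), dyadic counting (Dwork et al., 2010; Chan et al., 2011), likelihood bracketing (Wong and Shen, 1995), the exponential mechanism (McSherry and Talwar, 2007), and block averages after sorting by degree (Chan and Airoldi, 2014). The local factor $\sqrt n$ has the same origin as in private counting (Beimel et al., 2008).

### 1.5 Notation and paper organization

We identify a hypergraph with its indicator vector in $\{0,1\}^N$. Unless stated otherwise, constants $c,C>0$ depend only on $r$, and $n$ is sufficiently large in terms of $r$. We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le C(\log n)^Cb$. The symbols $\asymp$ and $\approx$ denote the corresponding two-sided bounds. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$.

Section 2 gives the lower bounds, and Section 3 the matching estimator. Section 4 describes two ways to restore consistency, and Section 5 lists open questions. The proofs are in the appendices.

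## 2. Privacy–Utility Trade-offs

For $\star\in\{\mathrm{loc},\mathrm{cen},\mathrm{net}\}$, define
$$\mathcal R^\star(M)=\inf_{\widehat p\text{ in class }\star}\ \sup_{\beta\in\Theta_M}\ \frac1N\,\mathbb E_\beta\|\widehat p-p(\beta)\|_2^2 .$$
Then $\mathcal R^{\rm net}\le\mathcal R^{\rm cen}\le\mathcal R^{\rm loc}\le1$. Without privacy, an approximate MLE computed from the degrees has risk $O(n^{1-r}\log n)$ uniformly over $\mathbb R^n$ (Lemma B.1).

### 2.1 Lower bounds for unrestricted parameters

Suppose $w\in\mathbb Z^n$ satisfies $w(e)\ne0$ for every $r$-set $e$. We call $\{e:w(e)>0\}$ a *threshold hypergraph with weights $w$*. As $T\to\infty$, the law $P_{Tw}$ concentrates on this hypergraph.

**Theorem 2.1.** *Let $r\ge3$. There are threshold hypergraphs $G,G'$ on $[n]$ with $|G\triangle G'|\ge cN$ whose degrees agree except at four nodes, where they differ by one. Moreover, there are $e\notin G$ and $e'\notin G'$ such that*
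$$d(G\cup\{e\})=d(G'\cup\{e'\}).$$

A hyperedge can compare one weight with the sum of two others. We use this to build a ladder of blocks of hyperedges. When a block is switched, the resulting change in degrees is cancelled by blocks with half as many hyperedges. After $O(\log n)$ steps the remaining change has constant size. The numbers of nodes used by the steps form a geometric series, so the largest block can contain a constant fraction of all $r$-sets.

A private function of the degrees cannot reliably distinguish $G$ from $G'$. This gives our main lower bound.

**Theorem 2.2.** *Let $r\ge3$. For all $\varepsilon>0$ and $0\le\delta<1/2$,*
$$\mathcal R^{\rm loc}(\infty)\ \ge\ \mathcal R^{\rm cen}(\infty)\ \ge\ c\,(1-2\delta)\,e^{-\varepsilon}.$$

### 2.2 Lower bounds for parameters of a given size

For the rates we assume
$$0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon/500,\qquad 6r^2\log n\le M\le\infty. \tag{1}$$

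**Theorem 2.3.** *Assume (1). For $r\ge2$,*
$$\mathcal R^{\rm net}(M)\gtrsim\min\Big\{1,\frac{n}{\varepsilon n^r}\Big\}.$$
*For $r\ge3$,*
$$\mathcal R^{\rm cen}(M)\gtrapprox\min\Big\{1,\frac{n+M}{\varepsilon n^r}\Big\},\qquad \mathcal R^{\rm loc}(M)\gtrapprox\min\Big\{1,\frac{n+M\sqrt n}{\varepsilon n^r}\Big\}.$$

With parameters of size $M$, the ladder amplifies a change in degrees by a factor of about $M$. Central privacy hides a change of total size $1/\varepsilon$. Local privacy hides a change of total size $\sqrt n/\varepsilon$, provided it is spread over randomly chosen nodes.

## 3. Private Release of Degrees via Dyadic Counts

Inserting noisy degrees into the log-likelihood perturbs it on $\Theta_M$ by as much as $Mn/\varepsilon$. We avoid this by estimating the order of the parameters separately from their sorted values. The sorted values require only the partial sums of the sorted degrees, and these can be released much more accurately.

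Let $D'$ be the least power of two with $D'\ge D$, and put $h=1+\log_2D'$. For each dyadic interval $I\subseteq\{1,\dots,D'\}$, let $c_I(a)=|I\cap\{1,\dots,a\}|$. All noise variables below are independent.

- **Local release.** Node $i$ publishes $y_i=d_i+\mathrm{Lap}(2r/\varepsilon)$ and, for every $I$, the value $c_I(d_i)+\mathrm{Lap}(2rh/\varepsilon)$. The analyst sums the latter values over $i$.
- **Central release.** The curator publishes the same vector $y$ and, for every $I$, the value $\sum_i c_I(d_i)+\mathrm{Lap}(2rh/\varepsilon)$.

**Theorem 3.1.** *The first release belongs to the local class. The second is $(\varepsilon,0)$-private.*

Given either release and a finite $M\ge1$, compute the estimator as follows.

1. For $t=0,\dots,D$, split $\{t+1,\dots,D'\}$ into at most $h$ dyadic intervals. Add their noisy totals and clip the result to $[0,nD]$. Call this value $\widehat\Phi(t)$.
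2. Put $\widehat H_0=0$, and $\widehat H_j=\min_t\{jt+\widehat\Phi(t)\}$ for $j\in[n]$.
3. Find $\widehat\gamma$ that minimizes, within additive error $1$,
$$\psi(\gamma)-\sum_{j=1}^n(\widehat H_j-\widehat H_{j-1})\gamma_j\quad\text{over }M\ge\gamma_1\ge\dots\ge\gamma_n\ge-M. \tag{2}$$
4. Let $\pi(i)$ be the rank of $y_i$ in decreasing order, and set $\widehat\beta_i=\widehat\gamma_{\pi(i)}$.

Problem (2) is a convex program on a simplex. It always has a solution, and the ellipsoid method finds $\widehat\gamma$ in time polynomial in $n$ and $\log M$.

**Theorem 3.2.** *Put $\tau=\sqrt n/\varepsilon$ for the local release and $\tau=1/\varepsilon$ for the central release. For all $r\ge2$, $\varepsilon>0$ and $\beta\in\mathbb R^n$,*
$$\mathbb E_\beta\|p(\widehat\beta)-p(\beta)\|_2^2\ \lesssim\ \inf_{\beta'\in\Theta_M}\mathrm{KL}(P_\beta\|P_{\beta'})+n\log n+\frac n\varepsilon+M\tau\log^2n .$$

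The first term vanishes for $\beta\in\Theta_M$, and a constant estimator has risk at most one. Together with Theorem 2.3, this determines the minimax rates.

**Corollary 3.3.** *Let $r\ge3$ and assume (1). Then*
$$\mathcal R^{\rm cen}(M)\approx\min\Big\{1,\frac{n+M}{\varepsilon n^r}\Big\},\qquad \mathcal R^{\rm loc}(M)\approx\min\Big\{1,\frac{n+M\sqrt n}{\varepsilon n^r}\Big\}.$$
*Both rates are attained in polynomial time, without interaction and with $\delta=0$.*

In a graph, a link only compares $\beta_i$ with $-\beta_j$. Large gaps between parameters can then be shortened with little effect on the distribution.

**Theorem 3.4.** *Let $r=2$ and assume (1). Then, uniformly in $M$,*
$$\mathcal R^{\rm cen}(M)\approx\min\Big\{1,\frac1{\varepsilon n}\Big\},\qquad \mathcal R^{\rm loc}(M)\lessapprox\frac1{\varepsilon n}+\frac1{\varepsilon^{1/2}n^{3/4}} .$$
*The upper bounds are attained in polynomial time.*

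**Remark 3.1** (Fixed $M$). Let constants depend also on $M$. Then $\nabla^2\psi\succeq cn^{r-1}I$ on $\Theta_M$. The minimizer $\bar\beta$ of $\psi(\gamma)-\langle y,\gamma\rangle$ over $\Theta_M$ always exists. First-order optimality gives $cn^{r-1}\|\bar\beta-\beta\|_2\le\|y-\mathbb E_\beta d\|_2$ for $\beta\in\Theta_M$, and so
$$n^{-1}\mathbb E\|\bar\beta-\beta\|_2^2\lesssim n^{1-r}+\varepsilon^{-2}n^{2-2r}.$$
This local estimator matches the central lower bound of Mandal and Nandy (2026). It also shows that their local lower bound $\varepsilon^{-2}n^{1-r}$ (their Theorem 2.1) cannot hold uniformly in $\varepsilon$. Its proof uses a contraction inequality of Duchi et al. (2018) that requires privacy between arbitrary inputs, whereas edge privacy concerns neighboring inputs. We do not use that bound.

## 4. Restoring Consistency under Central Differential Privacy

A curator who keeps the hypergraph escapes Theorem 2.2.

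**Theorem 4.1.** *Let $r\ge2$ and $0<\varepsilon\le1$.*

*(a) $\mathcal R^{\rm net}(\infty)\lesssim\log n/(\varepsilon n^{r-1})$.*

*(b) For each $k\in[n]$, a polynomial-time $(\varepsilon,0)$-private estimator has risk*
$$\lesssim\frac1k+\frac{k^r+n\log n}{\varepsilon n^r}$$
*uniformly over $\mathbb R^n$. It uses the noisy degrees and at most $k^r$ further noisy counts of hyperedges.*

Part (a) matches Theorem 2.3 up to a logarithm. The extra counts in (b) carry no information about $\beta$ given the exact degrees. Under privacy, they make consistent estimation possible.

A curator who holds only degrees must let the privacy budget grow, although it may grow arbitrarily slowly.

**Theorem 4.2.** *Let $r\ge3$, $\varepsilon=\varepsilon_n>0$ and $0\le\delta_n\le1/4$. Then $\mathcal R^{\rm cen}(\infty)\to0$ if and only if $\varepsilon_n\to\infty$.*

## 5. Discussion and future directions

For higher-order networks, some restriction on the parameters is necessary for any guarantee based on privatized degrees. A mild one is enough. At fixed $\varepsilon$, and up to logarithmic factors, consistency persists until $M$ reaches $n^{r-1/2}$ in the local model and $n^r$ in the central model. Beyond these points, no choice of noise and no projection onto realizable degree sequences can help.

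Several questions remain. We do not know whether the local rate for graphs in Theorem 3.4 is sharp. We have not optimized the logarithmic factors, or determined the dependence on $\varepsilon$ when $M$ lies between a constant and $\log n$. Finally, the estimator in Theorem 4.1(a) takes exponential time, so a computational gap remains possible for network data.

## Appendix A. Proofs of results in Section 2

The lower bounds for degree data rest on one construction, proved in Section A.4. Powers of two include $1$.

**Proposition A.1.** *For $r\ge3$ there is $c_1>0$ with the following property. Let $s,g\le n/\log^2n$ be powers of two, put $t=g^{r-1}$, and let $L\ge1$ be an integer with $2^Lst\le c_1n^r$.*

*Then there are disjoint node sets $U_1,\dots,U_4$ of size $\lfloor n/16\rfloor$, with union $U$, and a threshold hypergraph $G$. For each $S\subseteq U$ with $|S\cap U_j|=s$ for all $j$, there is also a threshold hypergraph $G_S$. These satisfy:*

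1. *$|G\triangle G_S|=12(2^L-1)st$.*
2. *$d_i(G)-d_i(G_S)$ equals $t$ on $S\cap(U_1\cup U_2)$, equals $-t$ on $S\cap(U_3\cup U_4)$, and vanishes elsewhere.*
3. *A common set of at least $n/2$ nodes is isolated in all these hypergraphs.*
4. *All weights are bounded in absolute value by $C2^L\log^rn$.*

### A.1 Proof of Theorem 2.1

Take $s=g=1$ and $L=\lfloor\log_2(c_1n^r)\rfloor$, and let $G'$ be any $G_S$. The first claim follows from properties 1 and 2.

Fix a set $F$ of $r-2\ge1$ isolated nodes. Let $e$ consist of $F$ and the two nodes where $d(G)<d(G')$. Let $e'$ consist of $F$ and the two nodes where $d(G)>d(G')$. Neither is a hyperedge of $G$ or $G'$, and $d(G\cup\{e\})=d(G'\cup\{e'\})$. ∎

### A.2 Proof of Theorem 2.2

Take $G,G',e,e'$ from Theorem 2.1. Let $Q$ and $Q'$ be the laws of the estimator on inputs $G$ and $G'$. Since it depends only on degrees, it has a common law $Q^*$ on inputs $G\cup\{e\}$ and $G'\cup\{e'\}$.

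Let $\mathcal B=\{\|\widehat p-G\|_2\le\|\widehat p-G'\|_2\}$. By privacy,
$$1=Q^*(\mathcal B^c)+Q^*(\mathcal B)\le e^\varepsilon\{Q(\mathcal B^c)+Q'(\mathcal B)\}+2\delta .$$
On $\mathcal B^c$ we have $\|\widehat p-G\|_2^2\ge|G\triangle G'|/4$, and on $\mathcal B$ the same bound holds for $G'$. On one of the two inputs, the expected squared distance from the input is therefore at least $(1-2\delta)e^{-\varepsilon}|G\triangle G'|/8$.

Let $w$ be the weights of that input. As $T\to\infty$, $P_{Tw}$ concentrates on it and $p(Tw)$ converges to it. Dividing by $N$ proves the bound. ∎

### A.3 Proof of Theorem 2.3

**Two reductions.** Let $G$ be a threshold hypergraph with weights $w$, and put $\beta=3r(\log n)w$. Both $\|p(\beta)-G\|_1$ and the $P_\beta$-probability of observing anything other than $G$ are at most $n^{-2r}$. So the unnormalized risk at $\beta$ is within $3n^{-r}$ of $\mathbb E\|\widehat p-G\|_2^2$ on input $G$. We may therefore work with threshold hypergraphs whose weights satisfy $\|w\|_\infty\le M/(3r\log n)$.

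Next, suppose two output laws $Q,Q'$ are joined by a chain of at most $4/\varepsilon$ applications of the privacy inequality. Then
$$Q(\mathcal B)\le e^4Q'(\mathcal B)+4e^4\delta/\varepsilon\le e^4Q'(\mathcal B)+\tfrac12$$
for every $\mathcal B$. Consequently
$$\int\min(dQ,dQ')\ge\tfrac12e^{-4}. \tag{3}$$

**Network data.** Let $k$ be the largest integer in $[r-1,n/2]$ with $b:=\binom k{r-1}\le1/\varepsilon$. Then $b\asymp\min\{1/\varepsilon,n^{r-1}\}$. Give $k$ core nodes weight $2$. Give every other node $i$ weight $-2(r-1)+\theta_i$, where the $\theta_i$ are independent uniform signs. These weights are admissible by (1).

An $r$-set inside the core is always present, and one with at least two other nodes is always absent. The sign $\theta_i$ controls exactly the $b$ hyperedges formed by $i$ and $r-1$ core nodes. Thus (3) applies to inputs that differ only in $\theta_i$.

Since $x^2+(1-x)^2\ge1/2$, each controlled hyperedge contributes a positive constant to the average risk. There are $(n-k)b$ of them, which proves the first bound.

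That bound also holds for the two smaller classes. If $1/\varepsilon>(n/\log^2n)^{r-1}$, it is already $\gtrapprox1$. We therefore assume $1/\varepsilon\le(n/\log^2n)^{r-1}$ and turn to the terms involving $M$.

**Central privacy.** In Proposition A.1, take $s=1$, and let $g$ be the largest power of two with $t=g^{r-1}\le1/\varepsilon$. Then $st\asymp1/\varepsilon$. Fix $S$, and choose $t$ distinct $(r-1)$-sets of isolated nodes.

In $G$, join each chosen set to each of the two nodes where $d(G)<d(G_S)$. In $G_S$, do the same for the other two nodes of $S$. Each hypergraph gains $2t$ hyperedges, and the resulting degree sequences are equal. Hence (3) holds for the output laws on $G$ and $G_S$.

**Local privacy.** Now let $g$, and then $s$, be the largest powers of two such that
$$t=g^{r-1}\le\max\Big\{1,\frac1{\varepsilon\sqrt n}\Big\},\qquad s\le\min\Big\{\frac n{\log^2n},\frac{\sqrt n}{\varepsilon t}\Big\}.$$
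Then $\varepsilon t\le1$ and $st\gtrsim\sqrt n/(\varepsilon\log^2n)$. Let $Q$ be the law of the transcript on $G$, and let $\bar Q$ be its law on $G_S$ for uniformly random $S$.

For $i\in U$, let $d_i'$ be the degree of $i$ in any $G_S$ with $i\in S$. Put
$$\rho_i=\frac{q_i(\cdot\mid d_i')}{q_i(\cdot\mid d_i(G))}\in[e^{-\varepsilon t},e^{\varepsilon t}].$$
The protocol can be run on any vector in $\{0,\dots,D\}^n$, so $\mathbb E_Q\prod_{i\in J}\rho_i=1$ for every $J\subseteq U$. The range of $\rho_i$ gives $\rho_i^2\le2\cosh(\varepsilon t)\rho_i-1$. Substituting this bound for each $i\in S\cap S'$ and expanding the product yields
$$\mathbb E_Q\prod_{i\in S}\rho_i\prod_{i\in S'}\rho_i\le(1+\alpha)^{|S\cap S'|},\qquad \alpha=2\cosh(\varepsilon t)-2\le2\varepsilon^2t^2 .$$

Let $S'$ be an independent copy of $S$, and put $u=\lfloor n/16\rfloor$. Since $\mathbb P(J\subseteq S')\le(s/u)^{|J|}$,
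$$1+\chi^2(\bar Q\|Q)\le\mathbb E(1+\alpha)^{|S\cap S'|}\le(1+\alpha s/u)^{4s}\le\exp(8\varepsilon^2t^2s^2/u)\le C.$$
By Lemmas 2.6 and 2.7 of Tsybakov (2009), $\int\min(dQ,d\bar Q)\ge1/\{2(1+\chi^2(\bar Q\|Q))\}\ge c$.

**Choice of $L$.** For every $\widehat p$, property 1 gives
$$\|\widehat p-G\|_2^2+\min_S\|\widehat p-G_S\|_2^2\ge6(2^L-1)st .$$
In both models the two output laws overlap by a constant, so the worst-case unnormalized risk is $\gtrsim2^Lst$. Take the largest integer $L$ with
$$2^L\le\min\Big\{\frac{M}{C'\log^{r+1}n},\ \frac{c_1n^r}{st}\Big\},$$
where $C'$ is large enough that the weights are admissible.

If $L\ge1$, we obtain the bound $\min\{Mst/\log^{r+1}n,\,n^r\}$ up to a constant. If $L<1$, then $M\lesssim\log^{r+1}n$, because $st\le(n/\log^2n)^r$. In that case the terms involving $M$ are dominated by $n/\varepsilon$. Combining with the network bound completes the proof. ∎

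### A.4 Proof of Proposition A.1

**Step 1: types and blocks.** We build two ladders, indexed by $\eta\in\{+1,-1\}$. Each has its own *types* $X_k,Y_k,Y_k'$ for $0\le k<L$, and the two share one further type $X_L$. For $0\le k<L$, each ladder has three *blocks*:
$$\begin{aligned}A_k&=\{X_k,Y_k,Y_k'\}\cup\{r-3\text{ tags}\},\\ B_k&=\{X_{k+1},Y_k\}\cup\{r-2\text{ tags}\},\\ B_k'&=\{X_{k+1},Y_k'\}\cup\{r-2\text{ tags}\}.\end{aligned}$$
A *tag* is a new type that occurs in only one block. In ladder $\eta$, set $\operatorname{sgn}(A_k)=\eta$ and $\operatorname{sgn}(B_k)=\operatorname{sgn}(B_k')=-\eta$.

We claim that the types have integer labels $\lambda$, with $|\lambda|\lesssim L^r$, such that *a multiset of $r$ types has label sum zero if and only if it is a block.*

First suppose that the multiplicity vector $v$ of such a multiset is a linear combination $\sum_Ba(B)\mathbf 1_B$ of block indicators. Summing coordinates gives $\sum_Ba(B)=1$. If $B$ has a tag, then $a(B)$ is the multiplicity of that tag, and hence a nonnegative integer. This covers every block when $r\ge4$.

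When $r=3$, the coefficient $a(A_k)=v(Y_k)-a(B_k)$ is an integer. Suppose it is negative. Nonnegativity of $v$ at $Y_k$, $Y_k'$ and $X_k$ then forces $k\ge1$, and positive coefficients on $B_k$, on $B_k'$, and on one of $B_{k-1},B_{k-1}'$. So $v$ consists of three tags. But every block has exactly one $X$-type, so $v$ has mass $\sum_Ba(B)=1$ on the $X$-types, a contradiction.

All coefficients are therefore nonnegative integers with sum one, and $v$ is a block.

Now consider the labelings that sum to zero on every block. All labels can be chosen freely, except those of the types $Y_k'$ and of one tag in each $B_k$ and $B_k'$. Each of these is a signed sum of at most $2r$ free labels.

A multiset that is not a block lies outside the span of the blocks, so its label sum is a nonzero linear form in the free labels. There are $K\lesssim L^r$ such multisets. If the free labels are independent and uniform on $\{0,\dots,K\}$, each form vanishes with probability at most $1/(K+1)$. A union bound proves the claim.

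**Step 2: nodes.** Put $z_0=(s,g,\dots,g)\in\mathbb N^r$. Obtain $z_{k+1}$ from $z_k$ by doubling a smallest entry, choosing the first entry only when it is the unique smallest. The product of the entries of $z_k$ is $m_k=2^kst$.

Give $X_k,Y_k,Y_k'$ and the tags of $A_k$ the sizes $z_{k,1},\dots,z_{k,r}$, and give $X_L$ the size $z_{L,1}$. Give the tags of $B_k$ the sizes
$$z_{k,3}\,z_{k,1}/z_{k+1,1},\quad z_{k,4},\ \dots,\ z_{k,r}.$$
For $B_k'$, use $z_{k,2}$ in place of $z_{k,3}$. The rule for ties makes these sizes integers. In each of $A_k,B_k,B_k'$, the product of the sizes is $m_k$.

For each tag, create one class of nodes of the given size. For each other type, create two classes of the given size, one on each *side* $\chi=\pm1$.

There are four classes of type $X_0$, one for each pair $(\eta,\chi)$. Enlarge each to $\lfloor n/16\rfloor$ nodes. These are $U_1,\dots,U_4$, numbered so that $\eta\chi=1$ on $U_1$ and $U_2$. The set $S$ selects $s$ nodes from each, which is their original size.

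Every entry of $z_k$ is at most $\max\{s,g,2m_k^{1/r}\}$. The number of nodes created is therefore at most
$$n/4+C\big(Ln/\log^2n+m_L^{1/r}\big).$$
Since $L\lesssim\log n$, this is at most $n/2$ when $c_1$ is small. The remaining nodes will be isolated.

**Step 3: weights.** For $\theta=\pm1$, define offsets in ladder $\eta$ by
$$o_\theta(X_k)=2^{L-k}(4+3\theta\eta)-3\theta\eta,\qquad o_\theta(Y_k)=o_\theta(Y_k')=-o_\theta(X_{k+1})-\theta\eta .$$
Both ladders give $o_\theta(X_L)=4$. Direct substitution shows that the offsets in each block $B$ sum to $\theta\operatorname{sgn}(B)$.

For $G$, each node that is not in a tag class receives the offset $o_{+1}$ of its type. For $G_S$ it receives $o_{-1}$, except that nodes of $U\setminus S$ in ladder $\eta$ receive $o_{-1}(X_0)+2\eta$. For an $r$-set of block type containing one of these exceptional nodes, the offset sum is thus the same in $G_S$ as in $G$.

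In all cases, $X$-nodes have positive integer offsets, while $Y$-nodes and $Y'$-nodes have negative integer offsets. All offsets are at most $7\cdot2^L$ in absolute value.

A node $i$ with label $\lambda_i$, side $\chi_i$ and offset $o_i$ receives the weight
$$w_i=8r2^L\lambda_i+\chi_io_i,$$
where the last term is omitted for tag nodes. Give every remaining node the weight $-r\max_i|w_i|$, the maximum being over the nodes created in Step 2. This isolates the remaining nodes and gives properties 3 and 4.

**Step 4: comparison.** Consider an $r$-set $e$ of nodes created in Step 2. If its types do not form a block, then $w(e)$ has the sign of its nonzero label sum, in both $G$ and $G_S$.

Otherwise its types form a block $B$. It has two or three nodes with sides, and their offsets sum to some $\omega\in\{\pm1\}$. There are two cases.

- *The sides are not all equal.* Then some node $i$ has a side different from all the others, and $w(e)=\chi_i(2o_i-\omega)$. This is nonzero with sign $\chi_i\operatorname{sign}(o_i)$, which is the same in $G$ and $G_S$.
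- *All sides equal $\chi$.* Then $w(e)=\chi\omega$. So $e\in G$ exactly when $\chi\operatorname{sgn}(B)=1$. Its status is reversed in $G_S$, unless it meets $U\setminus S$.

Hence $G$ and $G_S$ are threshold hypergraphs. They differ in exactly $m_k$ hyperedges for each block at level $k$ and each side. The total is $12\sum_{k<L}m_k$, which is property 1.

At a tag node, the contributions of the two sides to $d(G)-d(G_S)$ cancel. A node of $U\setminus S$ lies in no changed hyperedge. At any other node, of type $V$, side $\chi$ and original class size $z$, the degree difference is
$$\frac\chi z\sum_{B\ni V}\operatorname{sgn}(B)\,m(B),$$
where $m(B)=m_k$ for a block at level $k$.

For $Y_k$ and $Y_k'$, the sum is $\eta(m_k-m_k)=0$. For $X_k$ with $0<k<L$, it is $\eta(m_k-2m_{k-1})=0$. For $X_L$, the two ladders cancel. For $X_0$, the degree difference is $\chi\eta m_0/s=\chi\eta t$. This is property 2. ∎

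## Appendix B. Proofs of results in Section 3

### B.1 Proof of Theorem 3.1

Changing $a$ by one changes exactly $h$ of the numbers $c_I(a)$, each by one. In the local release, the log-density of a node's message therefore changes by at most $\varepsilon/(2r)+\varepsilon/(2r)$.

One hyperedge changes $r$ degrees. The two parts of the central release thus have $\ell_1$-sensitivities at most $r$ and $rh$, and each is $(\varepsilon/2,0)$-private. ∎

### B.2 Proof of Theorem 3.2

We use two lemmas, proved in Sections B.4 and B.5.

**Lemma B.1.** *Fix $\beta,\beta'\in\mathbb R^n$. Suppose an estimator $\tilde\beta=\tilde\beta(G)$ satisfies $P_{\tilde\beta}(G)\ge\frac12P_{\beta'}(G)$ for every $G$. Then*
$$\mathbb E_\beta\|p(\tilde\beta)-p(\beta)\|_2^2\lesssim\mathrm{KL}(P_\beta\|P_{\beta'})+n\log n.$$

**Lemma B.2.** *Label the nodes so that $d_1\ge\dots\ge d_n$, and let $\tilde\beta$ maximize the likelihood over $\Theta_M$, where $M<\infty$. Then $\tilde\beta_1\ge\dots\ge\tilde\beta_n$. If $\pi(i)$ is the rank of $y_i$ in decreasing order, for any $y\in\mathbb R^n$, then*
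$$\|p(\tilde\beta\circ\pi)-p(\tilde\beta)\|_1\le2\|y-d\|_1,\qquad\text{where }(\tilde\beta\circ\pi)_i=\tilde\beta_{\pi(i)}.$$

Condition on $G$, and take the labeling and the maximizer $\tilde\beta$ from Lemma B.2.

**Partial sums.** Put $\Phi(t)=\sum_i(d_i-t)_+$ and $\zeta=\max_t|\widehat\Phi(t)-\Phi(t)|$. Before clipping, each error is a sum of at most $k$ independent $\mathrm{Lap}(b)$ variables with $b=2rh/\varepsilon$. Here $k=h$ for the central release and $k=nh$ for the local one.

The moment generating function of such a sum is at most $\exp(2kb^2x^2)$ for $|x|\le1/(2b)$. Taking the maximum over the $D+1$ values of $t$ gives
$$\mathbb E\zeta\lesssim b\big(\sqrt{k\log n}+\log n\big)\lesssim\tau\log^2n .$$
The partial sum $H_j=d_1+\dots+d_j$ equals $\min_t\{jt+\Phi(t)\}$, with the minimum attained at $t=d_j$. Hence $|\widehat H_j-H_j|\le\zeta$.

**Sorted parameters.** Put $\ell(\gamma)=\psi(\gamma)-\langle d,\gamma\rangle$. By summation by parts, on the feasible set of (2) the objective differs from $\ell$ by
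$$\Big|\sum_{j<n}(\widehat H_j-H_j)(\gamma_j-\gamma_{j+1})+(\widehat H_n-H_n)\gamma_n\Big|\le3M\zeta .$$
Since $\tilde\beta$ is feasible, $\ell(\widehat\gamma)-\ell(\tilde\beta)\le6M\zeta+1$. On the other hand,
$$\ell(\widehat\gamma)-\ell(\tilde\beta)=\langle\nabla\ell(\tilde\beta),\widehat\gamma-\tilde\beta\rangle+\mathrm{KL}(P_{\tilde\beta}\|P_{\widehat\gamma})\ge2\|p(\widehat\gamma)-p(\tilde\beta)\|_2^2 .$$
The inequality uses first-order optimality of $\tilde\beta$ and Pinsker's inequality for each hyperedge.

**Ordering.** Applying $\pi$ to both parameter vectors preserves the last distance. Squared $\ell_2$ distance is at most $\ell_1$ distance on $[0,1]^N$, so Lemma B.2 gives
$$\|p(\widehat\beta)-p(\tilde\beta)\|_2^2\le6M\zeta+1+4\|y-d\|_1 .$$
Take expectations, using $\mathbb E\|y-d\|_1=2rn/\varepsilon$. Lemma B.1 applies to $\tilde\beta$ for every $\beta'\in\Theta_M$, and the triangle inequality completes the proof. ∎

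### B.3 Proof of Theorem 3.4

We show that for $r=2$, every $\beta\in\mathbb R^n$ and every $k\in[n]$, there is $\beta'$ with
$$\|\beta'\|_\infty\le\frac{6n\log n}k,\qquad \mathrm{KL}(P_\beta\|P_{\beta'})\le nk+1. \tag{4}$$

Let $a_1\le\dots\le a_n$ be the numbers $|\beta_i|$ in order. Put
$$\mathcal A=\{0\}\cup\{\pm a_{jk}:1\le j\le n/k\},\qquad T=2\log n,\qquad W=\mathcal A+[-T,T].$$
Define $\beta_i'=\int_0^{\beta_i}\mathbf 1_W$. Since $W$ is symmetric, $|\beta_i'|\le T(2n/k+1)$, which gives the first bound in (4). Symmetry also gives
$$\beta_i'+\beta_j'=\int_{-\beta_j}^{\beta_i}\mathbf 1_W .$$
Thus $\beta_i'+\beta_j'$ lies between $0$ and $\beta_i+\beta_j$. It follows that the pair $\{i,j\}$ contributes at most $\log(1+\exp(-|\beta_i'+\beta_j'|))$ to the divergence.

Let $J$ be the closed interval with endpoints $\beta_i$ and $-\beta_j$. If $J$ meets $\mathcal A$, then either $J\subseteq W$ and the contribution is zero, or $J\cap W$ has length at least $T$ and the contribution is at most $n^{-2}$.

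If $J$ misses $\mathcal A$, the ranks of $|\beta_i|$ and $|\beta_j|$ differ by less than $k$. There are at most $nk$ such pairs, and each contributes at most $\log2$. This proves (4).

Now run the estimator with radius $6n(\log n)/k$. By Theorem 3.2, its unnormalized risk is $\lessapprox nk+n/\varepsilon+n\tau/k$ for every $\beta$. The upper bounds are trivial if $\varepsilon<1/n$. Otherwise take $k=1$ for the central release and $k=\lceil\sqrt\tau\rceil$ for the local one. The lower bound follows from Theorem 2.3. ∎

### B.4 Proof of Lemma B.1

Let $\mathcal Q$ be the set of vectors $(\lfloor Np_e(\gamma)\rfloor/N)_e$ with $\gamma\in\mathbb R^n$. Such a vector is determined by the position of $\gamma$ relative to at most $N^2$ hyperplanes. An arrangement of $m$ hyperplanes in $\mathbb R^n$ has at most $\sum_{j\le n}2^j\binom mj\le(2m+1)^n$ faces. Hence
$$\log|\mathcal Q|\lesssim n\log n. \tag{5}$$

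For $q\in\mathcal Q$, put $F_q(G)=\prod_{e\in G}(q_e+1/N)\prod_{e\notin G}(1-q_e)$. Write $p=p(\beta)$. For every $e$,
$$\sqrt{p_e(q_e+1/N)}+\sqrt{(1-p_e)(1-q_e)}\le1+\frac1{2N}-\frac12\big(\sqrt{1-p_e}-\sqrt{1-q_e}\big)^2\le1+\frac1{2N}-\frac{(p_e-q_e)^2}8 .$$
Multiplying over $e$ and summing over $q$ gives
$$\mathbb E_\beta\sum_{q\in\mathcal Q}\exp\big(\|p-q\|_2^2/8\big)\sqrt{F_q(G)/P_\beta(G)}\le2|\mathcal Q| .$$

Let $\tilde q$ be the rounding of $p(\tilde\beta)$. Then $F_{\tilde q}(G)\ge P_{\tilde\beta}(G)\ge\frac12P_{\beta'}(G)$. Keeping only the term $\tilde q$ and applying Jensen's inequality yields
$$\tfrac18\mathbb E_\beta\|p-\tilde q\|_2^2\le\tfrac12\mathrm{KL}(P_\beta\|P_{\beta'})+\log(4|\mathcal Q|).$$
Finally, $\|\tilde q-p(\tilde\beta)\|_2^2\le1/N$. ∎

### B.5 Proof of Lemma B.2

Let $\mu=\nabla\psi(\tilde\beta)$ be the vector of fitted degrees. Summing over the $(r-1)$-sets $f$ that avoid $i$ and $j$,
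$$\mu_i-\mu_j=\sum_f\big\{\sigma(\tilde\beta_i+\tilde\beta(f))-\sigma(\tilde\beta_j+\tilde\beta(f))\big\}. \tag{6}$$
Every term has the sign of $\tilde\beta_i-\tilde\beta_j$.

If $\tilde\beta_i>\tilde\beta_j$, then $\tilde\beta_i>-M$ and $\tilde\beta_j<M$. Optimality gives $\mu_i\le d_i$ and $\mu_j\ge d_j$, so $0<\mu_i-\mu_j\le d_i-d_j$. It follows that $\tilde\beta$ and $\mu$ are nonincreasing, and that $|\mu_i-\mu_j|\le|d_i-d_j|$ for all $i,j$.

We next show that every permutation $\pi$ satisfies
$$\|p(\tilde\beta\circ\pi)-p(\tilde\beta)\|_1\le\sum_i|\mu_{\pi(i)}-\mu_i| . \tag{7}$$
We sort by transpositions, as in Petersen and Tenner (2015). By (6), exchanging the two nodes that carry $\tilde\beta_a$ and $\tilde\beta_b$ changes the probability vector by exactly $2|\mu_a-\mu_b|$ in $\ell_1$.

If $\pi$ is not the identity, let $m$ be its largest nonfixed point, and put $a=\pi(m)<m$. Some $i\le a$ has $b=\pi(i)>a$, and necessarily $b\le m$. Since $i\le a<b\le m$, exchanging the values $a$ and $b$ lowers the right side of (7) by exactly $2|\mu_a-\mu_b|$. It also strictly lowers $\sum_i|\pi(i)-i|$. Induction on this last sum proves (7).

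For the ranking of $y$, the sorted matching of $y$ to $d$ minimizes $\ell_1$ cost. Thus $\sum_i|d_{\pi(i)}-y_i|\le\|y-d\|_1$. The right side of (7) is therefore at most $\sum_i|d_{\pi(i)}-d_i|\le2\|y-d\|_1$. ∎

## Appendix C. Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

**(a)** Draw $\widehat q\in\mathcal Q$ with probability proportional to $\exp(-\varepsilon\|G-q\|_2^2/2)$. The score has sensitivity at most one, so this is $(\varepsilon,0)$-private. The entropy of the draw is at most $\log|\mathcal Q|$, so its expected score exceeds the minimum by at most $(2/\varepsilon)\log|\mathcal Q|$. Comparing with the rounding of $p=p(\beta)$ gives
$$\mathbb E\big[\|\widehat q-p\|_2^2-2\langle G-p,\widehat q-p\rangle\big]\le(2/\varepsilon)\log|\mathcal Q|+1/N .$$
By Hoeffding's lemma, $\mathbb E\exp(2\langle G-p,v\rangle)\le\exp(\|v\|_2^2/2)$ for every fixed $v$. Hence
$$\mathbb E\max_{q\in\mathcal Q}\big\{2\langle G-p,q-p\rangle-\tfrac12\|q-p\|_2^2\big\}\le\log|\mathcal Q| .$$
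Adding the two bounds and using (5) proves (a).

**(b)** There are finitely many hypergraphs on $[n]$. So for some finite $M_n$, the maximizer $\tilde\beta$ over $\Theta_{M_n}$ always attains at least half the supremum of the likelihood. Let $\gamma$ be its decreasing rearrangement, and let $y$ and $\pi$ be as in Section 3. Lemma B.1 with $\beta'=\beta$, together with Lemma B.2, gives
$$\mathbb E\|p(\gamma\circ\pi)-p(\beta)\|_2^2\lesssim n\log n+n/\varepsilon \tag{8}$$
for every $\beta\in\mathbb R^n$ and $\varepsilon>0$.

Split the ranks into $k$ intervals of length at most $2n/k$. The function $\sigma(\gamma_{i_1}+\dots+\gamma_{i_r})$ on $[n]^r$ is nonincreasing in every index. The $k^r$ product cells form at most $rk^{r-1}$ chains in the direction $(1,\dots,1)$. Along each chain, the oscillations on the cells sum to at most one. Therefore
$$p(\gamma)\text{ is within }\ell_1\text{ distance }rk^{r-1}(2n/k)^r\lesssim N/k\text{ of a cellwise constant vector.} \tag{9}$$

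The curator releases $y$ and groups the nodes by rank. For each multiset of $r$ groups, the curator then releases its number of hyperedges plus $\mathrm{Lap}(2/\varepsilon)$. Each stage uses budget $\varepsilon/2$. Let $\widehat p$ consist of the resulting noisy densities, clipped to $[0,1]$.

Let $\Pi$ be the orthogonal projection onto cellwise constant vectors, and write
$$\widehat p-p=(\widehat p-\Pi G)+\Pi(G-p)+(\Pi p-p).$$
We bound the expected squared norm of each term.

- The first is at most the expected total absolute noise, which is $O(k^r/\varepsilon)$.
- For a fixed grouping, $\|\Pi(G-p)\|_2^2$ is a sum of at most $k^r$ squares of independent sub-Gaussian variables with variance proxy at most $1/4$. A union bound over the at most $k^n$ groupings bounds the second by $O(k^r+n\log n)$.
- By (8) and (9), the third is $O(N/k+n\log n+n/\varepsilon)$.

Summing and dividing by $N$ proves (b). ∎

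### C.2 Proof of Theorem 4.2

If $\varepsilon_n$ is bounded along a subsequence, Theorem 2.2 keeps the risk bounded away from zero along that subsequence.

Conversely, suppose $\varepsilon_n\to\infty$, and fix $k$. The sorted vector $\gamma$ of Section C.1 depends only on the degrees. By (9), the curator can choose a cellwise constant vector with entries in $\{0,1/k,\dots,1\}$ that lies within $\ell_1$ distance $O(N/k)$ of $p(\gamma)$. There are at most $K=(k+1)^{k^r}$ such vectors, a bound independent of $n$.

Release one of these vectors at random, giving the chosen one weight $e^{\varepsilon_n/2}$ and every other one weight $1$. Also release $y$, and assign ranks to nodes by $\pi$. This procedure depends only on the degrees and is $(\varepsilon_n,0)$-private. By (8), its risk is
$$\lesssim\frac1k+Ke^{-\varepsilon_n/2}+\frac{n\log n+n/\varepsilon_n}{N}$$
uniformly over $\beta\in\mathbb R^n$. Let $n\to\infty$, and then $k\to\infty$. ∎
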